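\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=red]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A Short Proof of the Minimax Recovery Limit for Planted Clustering\\
and Submatrix Localization with a Growing Number of Clusters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chen and Xu determined, up to constant factors, when an arbitrary number of
planted clusters or submatrices can be recovered exactly. We give a short
elementary proof of their theorem. For the upper bound, we show that maximum
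likelihood succeeds under two conditions, each involving a single cluster, so
that clusterings never have to be counted. For the lower bound, we exchange
pairs of nodes and control the dependence between exchanges by the
Cauchy--Schwarz inequality. The proof covers the full parameter range and gives
explicit constants. It also removes the assumption $K\ge\log(rK)$, for $r$
clusters of size $K$, under which the original bounds were shown to match.
\end{abstract}

\section{Introduction}

This paper is about exact recovery in two models.
\begin{itemize}
\item \textbf{Planted Clustering:} A random graph on $n$ nodes hides $r$
disjoint clusters of size $K$. The edge probability is $p$ inside a cluster and
$q$ elsewhere.
\item \textbf{Submatrix Localization:} An $n_L\times n_R$ noise matrix hides $r$
blocks of size $K_L\times K_R$, no two sharing a row or a column. On these
blocks the mean is raised by $\mu$.
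\end{itemize}
All parameters, including $r$, may depend on the dimensions.

\subsection{The Minimax Recovery Limit}

The central theorem of Chen and Xu~\cite{CX} locates the boundary between the
\emph{impossible} regime, in which every estimator fails, and the \emph{hard}
regime, in which the maximum likelihood estimator (MLE) succeeds. Up to constant
factors and under mild size assumptions, planted clusters can be recovered if
and only if
\begin{equation}\label{eq:limit}
K\,D(q\|p)\gtrsim\log(rK)\qquad\text{and}\qquad K\,D(p\|q)\gtrsim\log n,
\end{equation}
where $D$ is the Kullback--Leibler divergence. For submatrices the condition is
$(K_L\wedge K_R)\mu^2\gtrsim\log(n_L\vee n_R)$. These statements are
Theorems~2.1, 2.3, 3.1 and~3.2 in the arXiv version of~\cite{CX}, whose
numbering we use. We prove all four. The only probabilistic results we quote for
this purpose are the inequalities of Chernoff and Fano.

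\subsection{Discussions}

\paragraph*{One cluster at a time.}
The original upper bound is a union bound over all clusterings. Its main
ingredient is an estimate of the number of clusterings at each distance from the
truth, and of the number of certain equivalence classes of them. That estimate
requires matching estimated clusters to true ones, followed by an analysis of
five cases. We decompose the likelihood before taking the union bound. The pairs
that a wrong clustering loses form cuts inside single true clusters, and the
pairs that it gains lie inside single sets of size $K$. Only subsets then need
to be counted. The cuts account for the term $\log(rK)$ in~\eqref{eq:limit}, and
the $K$-sets account for $\log n$.

\paragraph*{Dependent exchanges.}
The original lower bound for graphs uses Fano's inequality twice, a second
moment calculation for nodes with no neighbor in their own cluster, and a
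further argument for nodes adjacent to all of another cluster. Five cases decide
which of these applies. We use one estimate, valid for all $p$ and $q$, for the
chance that exchanging two nodes does not lower the likelihood. An edge affects
at most two of any family of disjoint exchanges, so their dependence costs only
a square root. This settles the lower bound unless $n>(rK)^2$, where one
application of Fano's inequality suffices.

\paragraph*{Scope.}
Chen and Xu also analyze particular efficient algorithms, in theorems that are
independent of the minimax limit. As a supplement, Appendix~\ref{app:easy}
proves their success and failure conditions for the convexified MLE. We do not
revisit their counting and thresholding algorithms.

\subsection{Related Work}

\paragraph*{Later results.}
For $r=1$, Hajek, Wu and Xu~\cite{HWXinfo} find sharp constants under a
regularity assumption on the likelihood ratio. Zhang and Zhou~\cite{ZZ} find
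minimax misclassification rates when every node is clustered. Jalali et
al.~\cite{JHDF} allow unequal sizes and densities, and Huleihel~\cite{Hul}
treats arbitrary planted subgraphs for fixed $p$ and $q$. Liang, Ke and
Honorio~\cite{LKH} analyze the MLE for hypergraphs. They too count whole
clusterings at each distance, and their condition does not separate the two
logarithms in~\eqref{eq:limit}. We know of no earlier proof
of~\eqref{eq:limit} in its full range other than the original one.

\paragraph*{Sources of the ideas.}
Comparing the lost and the gained pairs separately with $(p+q)/2$ comes
from~\cite{CX}. A union bound over cuts is the classical way to prove
connectivity of a random graph, and it is used for recovery problems
in~\cite{ABBS,CSG}. The fact that a multiway cut is half a sum of two-way cuts
is familiar from~\cite{DJPSY}. Sorting single candidate sets by their overlap
with the truth is standard when $r=1$~\cite{KBRS,HWXinfo}. Node exchanges are
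the usual obstruction to exact recovery~\cite{ABH,HWXsdp,GFL};
in~\cite{ABH,HWXsdp}, independence is obtained by passing to a small set of
nodes. We use instead a special case of Finner's inequality~\cite{Fin} (see
also~\cite{GLSS}), together with Le Cam's bound on testing error by the
Hellinger affinity~\cite[Chapter~2]{Tsy}. Our contribution is the reduction to
single clusters in Lemma~\ref{lem:local}, and the combination of these tools in
Lemma~\ref{lem:swap}.

\subsection{Paper Organization and Notation}

Sections~\ref{sec:pc} and~\ref{sec:sl} state the theorems, and
Section~\ref{sec:future} mentions open questions. The proofs are in
Sections~\ref{sec:pcproof} and~\ref{sec:slproof}. Appendix~\ref{app:standard}
states the inequalities that we quote.

\paragraph*{Notation.}
Logarithms are natural, $[n]=\{1,\dots,n\}$, and $\wedge,\vee$ denote minimum
and maximum. For $u,v\in[0,1]$ we write
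$D(u\|v)=u\log\frac uv+(1-u)\log\frac{1-u}{1-v}$, which may be infinite.

\section{Main Results for Planted Clustering}\label{sec:pc}

\begin{definition}[Planted Clustering]
Let $K\ge2$, $rK\le n$ and $0\le q<p\le1$. A \emph{clustering} $Y$ is an
unordered family of $r$ disjoint $K$-subsets of $[n]$, called clusters. The
remaining nodes are \emph{isolated}. Let $E(Y)$ be the set of unordered pairs of
distinct nodes that share a cluster. Under $\PP_Y$ the edge indicators $A_e$ are
independent, with mean $p$ for $e\in E(Y)$ and mean $q$ for all other pairs.
\end{definition}

The case $p<q$ follows by complementing the graph. The assumption $K\ge2$ is
implicit in~\cite{CX}, since for $K=1$ the law of the graph does not depend on
$Y$. We write $\cY$ for the set of clusterings, $Y^*$ for the true one, and
\[
\err=\inf_{\widehat Y}\max_{Y\in\cY}\PP_Y\big[\widehat Y(A)\ne Y\big]
\]
for the minimax error probability.

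\subsection{The Impossible Regime: Minimax Lower Bound}

\begin{theorem}[Impossible]\label{thm:imp}
Let $K\le n/2$ and $rK\ge128$. Then $\err\ge1/4$ whenever
\[
K\,D(q\|p)\le\tfrac1{12}\log(rK)\qquad\text{or}\qquad
K\,D(p\|q)\le\tfrac1{24}\log n .
\]
\end{theorem}

\paragraph*{Comparison to previous work.}
Theorem~2.1 of~\cite{CX} assumes $128\le K\le n/2$ and has the smaller
right-hand sides $\frac1{192}[\log(rK)\wedge K]$ and $\frac1{192}\log n$. It is
therefore contained in Theorem~\ref{thm:imp}. Chen and Xu left open whether the
truncation at $K$ could be improved; the theorem shows that it can be dropped.

\subsection{The Hard Regime: Maximum Likelihood}

The MLE is a solution of
\begin{equation}\label{eq:mle}
\max_{Y\in\cY}\ \sum_{e\in E(Y)}A_e .
\end{equation}

\begin{theorem}[Hard]\label{thm:hard}
The probability that $Y^*$ is not the unique solution of~\eqref{eq:mle} is at
most
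\[
2rK\,e^{-K D(q\|p)/24}+2n^2\,e^{-K D(p\|q)/24}.
\]
In particular, it is at most $2(\gamma rK)^{-1}+2n^{-1}$ if $\gamma\ge1$,
$K D(q\|p)\ge72\log(\gamma rK)$ and $K D(p\|q)\ge72\log n$.
\end{theorem}

\paragraph*{Comparison to previous work.}
Theorem~2.3 of~\cite{CX} is the second assertion, with an unspecified constant
in place of $72$ and with failure probability $16(\gamma rK)^{-1}+256n^{-1}$.

\section{Main Results for Submatrix Localization}\label{sec:sl}

\begin{definition}[Submatrix Localization]
Let $rK_L\le n_L$, $rK_R\le n_R$ and $\mu>0$, and put $n=n_L\vee n_R$. The
\emph{nodes} are the rows and columns of an $n_L\times n_R$ matrix, and a
\emph{pair} consists of one row and one column. A clustering $Y$ is an unordered
family of $r$ disjoint clusters, each made of $K_L$ rows and $K_R$ columns.
Again $E(Y)$ is the set of pairs that share a cluster. Under $\PP_Y$ we observe
$A_e=\mu\mathbf 1\{e\in E(Y)\}+\Delta_e$, where the $\Delta_e$ are independent
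and centered, and $\EE\exp(t\Delta_e)\le\exp(t^2/2)$ for all real $t$.
\end{definition}

The quantity $\err$ and the program~\eqref{eq:mle} are defined as before.

\subsection{The Impossible Regime: Minimax Lower Bound}

\begin{theorem}[Impossible]\label{thm:impbi}
Let the noise be standard Gaussian, and let $K_L\le n_L/2$, $K_R\le n_R/2$ and
$n_L,n_R\ge128$. Then $\err\ge1/2$ whenever
\[
\mu^2\le\frac16\left(\frac{\log(n_R-K_R)}{K_L}\vee
\frac{\log(n_L-K_L)}{K_R}\right).
\]
\end{theorem}

\subsection{The Hard Regime: Maximum Likelihood}

\begin{theorem}[Hard]\label{thm:hardbi}
The probability that $Y^*$ is not the unique solution of~\eqref{eq:mle} is at
most $12n^2e^{-(K_L\wedge K_R)\mu^2/16}$. In particular, it is at most $12/n$ if
$(K_L\wedge K_R)\mu^2\ge48\log n$.
\end{theorem}

\paragraph*{Comparison to previous work.}
Theorem~3.1 of~\cite{CX} is Theorem~\ref{thm:impbi} with $1/12$ in place of
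$1/6$. Its proof is already short, and we keep the same construction.
Theorem~3.2 of~\cite{CX} follows from Theorem~\ref{thm:hardbi}, which does not
need its assumption $K_L,K_R\ge8$.

\section{Discussion and Future Work}\label{sec:future}

Our constants are not sharp. We ask every cut and every candidate cluster to
respect one common threshold, whereas the MLE only needs the lost pairs to
outweigh the gained ones. It would be interesting to know when a better choice
of that threshold yields the exact constant. The conjectures of~\cite{CX} on
computational hardness are not addressed here.

\section{Proofs for Planted Clustering}\label{sec:pcproof}

\subsection{Proof of Theorem~\ref{thm:imp}}

We first prove the case of Finner's inequality that we need.

\begin{lemma}\label{lem:finner}
Let $f_1,\dots,f_m\ge0$ be functions of finitely many independent bits, each bit
being an argument of at most two of them. Then
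$\EE\prod_t f_t\le\prod_t(\EE f_t^2)^{1/2}$.
\end{lemma}

\begin{proof}
Let $\EE_1$ average over the first bit. At most two factors involve that bit, so
Cauchy--Schwarz gives $\EE_1\prod_tf_t\le\prod_t(\EE_1f_t^2)^{1/2}$. Now apply
induction to the functions $(\EE_1f_t^2)^{1/2}$ of the remaining bits.
\end{proof}

\begin{lemma}\label{lem:swap}
Let $K\le n/2$ and $D_0=D(p\|q)\wedge D(q\|p)$. Then
$\err\ge\frac12\big[1-\exp\big(-rKe^{-4KD_0}/24\big)\big]$.
\end{lemma}

\begin{proof}
Call $Y'\ne Y$ a \emph{rival} of $Y$ at the graph $g$ if
$\PP_{Y'}(g)\ge\PP_Y(g)$. For every estimator and every $g$,
\[
\sum_{Y\text{ has a rival at }g}\PP_Y(g)\le2\sum_{Y\ne\widehat Y(g)}\PP_Y(g),
\]
because the term $Y=\widehat Y(g)$, if present on the left, is at most the term
of its rival. Summing over $g$ and dividing by $|\cY|$ gives
$\err\ge\frac12\min_Y\PP_Y[Y\text{ has a rival at }A]$. Fix $Y$.

\emph{One exchange.} Take a node $i$ in a cluster and a node $j$ outside that
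cluster. Exchanging them gives a clustering $Y'\ne Y$. The product laws
$P=\PP_Y$ and $P'=\PP_{Y'}$ differ on at most $4K$ pairs, all containing $i$ or
$j$. Each of these pairs contributes to $\sum_g\sqrt{P(g)P'(g)}$ the factor
$\sqrt{pq}+\sqrt{(1-p)(1-q)}$, which is at least $e^{-D_0/2}$ by Jensen's
inequality. The other pairs contribute $1$. Hence
\[
e^{-2KD_0}\le\sum_g\sqrt{P(g)P'(g)}
\overset{(a)}{\le}2\sum_{g:\,P'(g)\ge P(g)}\sqrt{P(g)P'(g)}
\overset{(b)}{\le}2\sqrt{P\big[P'(A)\ge P(A)\big]},
\]
where $(a)$ holds because relabeling $i\leftrightarrow j$ interchanges $P$ and
$P'$, and $(b)$ is Cauchy--Schwarz. So $Y'$ is a rival with probability at least
$\delta=e^{-4KD_0}/4$. After cancelling the factors common to $P$ and $P'$,
which are almost surely positive, this event involves only pairs containing $i$
or $j$.

\emph{Many exchanges.} There are $m\ge rK/3$ exchanges no two of which share a
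node. Indeed, if $r=1$, match the cluster with $K$ isolated nodes. If $r\ge2$,
form $\lfloor r/2\rfloor$ couples of clusters and match the two clusters of each
couple node by node. Let $f_t$ indicate that the $t$-th exchange does not give a
rival. A pair has two endpoints, so it is an argument of at most two of the
$f_t$. By Lemma~\ref{lem:finner},
\[
\PP_Y[Y\text{ has no rival at }A]\le(1-\delta)^{m/2}\le e^{-\delta rK/6}.
\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:imp}]
If $KD_0\le\frac1{12}\log(rK)$, then $rKe^{-4KD_0}\ge128^{2/3}>24$, and
Lemma~\ref{lem:swap} gives $\err\ge(1-e^{-1})/2>1/4$. This covers the first
condition of the theorem, and also the second when $n\le(rK)^2$.

Suppose that the second condition holds and $n>(rK)^2$. Then there are
$M=n-rK\ge\sqrt n\ge128$ isolated nodes. Fix a clustering and a node $i$ in a
cluster $C$. Exchanging $i$ with each isolated node in turn gives distinct
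clusterings $Y_1,\dots,Y_M$. Let $Q$ be the law of the graph when $C$ is shrunk
to $C\setminus\{i\}$. Then
$D(\PP_{Y_j}\|Q)=(K-1)D(p\|q)\le\frac1{12}\log M$ for every $j$, and Fano's
inequality gives $\err\ge1-\frac1{12}-\frac17>\frac14$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:hard}}\label{sec:hardproof}

We use notation that will also serve for submatrices. Let $N=n$ be the number of
nodes and $N_1=rK$ the number of clustered nodes. Put $\kappa=K$ and
$\tau=(p+q)/2$, and let $w(F)=\sum_{e\in F}(A_e-\tau)$ for a set $F$ of pairs.

A \emph{block} is any set of nodes that could be a cluster, here any $K$-set.
The \emph{classes} of a clustering are its clusters and the singletons of its
isolated nodes. They split every block that is not one of its clusters into at
least two pieces. We consider two kinds of sets of pairs.
\begin{itemize}
\item A \emph{cut} consists of the pairs between $S$ and $B\setminus S$, where
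$B$ is a true cluster and $\emptyset\ne S\subsetneq B$.
\item A \emph{surplus} consists of the pairs inside $B$ that are not in
$E(Y^*)$, where $B$ is a block that is not a true cluster.
\end{itemize}

\begin{lemma}\label{lem:local}
If $w>0$ on every cut and $w\le0$ on every surplus, then $Y^*$ is the unique
solution of~\eqref{eq:mle}.
\end{lemma}

\begin{proof}
Let $Y\ne Y^*$, and write $E=E(Y)$ and $E^*=E(Y^*)$. Since $|E|=|E^*|$, the
objective at $Y^*$ minus the objective at $Y$ equals
$w(E^*\setminus E)-w(E\setminus E^*)$. The set $E\setminus E^*$ is the disjoint
union of the surpluses of the wrong clusters of $Y$, so $w(E\setminus E^*)\le0$.
The classes of $Y$ split at least one true cluster. For each piece of each split
cluster, take the cut between that piece and the rest of its cluster. These cuts
cover every pair of $E^*\setminus E$ exactly twice and cover nothing else. Hence
$w(E^*\setminus E)>0$.
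\end{proof}

\begin{lemma}\label{lem:piece}
Every partition of a block $B$ has a piece $T$ such that at least
$\kappa|B\setminus T|/2$ pairs join different pieces.
\end{lemma}

\begin{proof}
Let $T$ be a largest piece. Each of the $K$ nodes has at least $|B\setminus T|$
nodes outside its own piece.
\end{proof}

\paragraph*{The union bound.}
Each cut or surplus is the set of pairs joining different pieces of a
partitioned block $B$. For a cut the pieces are its two sides, and for a surplus
they are the intersections of $B$ with the true classes. Fix a piece $T$ as in
Lemma~\ref{lem:piece}, and call $s=|B\setminus T|\ge1$ the \emph{order} of the
cut or surplus. One of order $s$ has at least $\kappa s/2$ pairs.

A cut of order $s$ is determined by the $s$ clustered nodes in $B\setminus T$,
so there are at most $N_1^s$ of them. For a surplus of order $s$, the piece $T$
is either a true cluster with exactly $s$ nodes deleted, or one isolated node.
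It is thus specified by a list of $s$ nodes: the deleted ones, or the isolated
node repeated $s$ times. Another $s$ nodes specify $B\setminus T$, so there are
at most $N^{2s}$ surpluses of order $s$.

By the Chernoff bound, with $\alpha=D(\tau\|p)$ and $\beta=D(\tau\|q)$,
\begin{equation}\label{eq:tails}
\PP[w(F)\le0]\le e^{-\alpha|F|}\ \text{ for a cut }F,\qquad
\PP[w(F)>0]\le e^{-\beta|F|}\ \text{ for a surplus }F.
\end{equation}
By Lemma~\ref{lem:local}, the failure probability is therefore at most
$\sum_{s\ge1}(x^s+y^s)$, where $x=N_1e^{-\kappa\alpha/2}$ and
$y=N^2e^{-\kappa\beta/2}$. If $x,y\le1/2$, this sum is at most $2x+2y$.
Otherwise $2x+2y>1$. In either case
\begin{equation}\label{eq:master}
\PP\big[Y^*\text{ is not the unique solution of~\eqref{eq:mle}}\big]
\le2N_1e^{-\kappa\alpha/2}+2N^2e^{-\kappa\beta/2}.
\end{equation}

Theorem~\ref{thm:hard} follows from~\eqref{eq:master} and the next lemma, which
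appears with the constant $36$ and a different proof as Lemma~5 of~\cite{CX}.

\begin{lemma}
We have $D(\tau\|q)\ge D(p\|q)/12$ and $D(\tau\|p)\ge D(q\|p)/12$.
\end{lemma}

\begin{proof}
Differentiating in the second argument shows that
$D(u\|q)=\int_q^u\frac{u-t}{t(1-t)}\,dt$ for $u\ge q$. For $u=p$ the integrand
is the product of the nonnegative nonincreasing functions $1/t$ and
$(p-t)/(1-t)$. So the first quarter of $[q,p]$ carries at least a quarter of the
integral. On that quarter $\tau-t\ge(p-t)/3$, which proves the first inequality.
For the second, replace $(p,q)$ by $(1-q,1-p)$.
\end{proof}

\section{Proofs for Submatrix Localization}\label{sec:slproof}

\subsection{Proof of Theorem~\ref{thm:impbi}}

By symmetry assume that $K_L\mu^2\le\frac16\log M$, where $M=n_R-K_R\ge64$. Fix
a clustering $Y_0$ and a column in one of its clusters. Exchanging this column
with each column outside that cluster gives distinct clusterings
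$Y_1,\dots,Y_M$. Each exchange changes at most $4K_L$ means, each by $\mu$, so
$D(\PP_{Y_j}\|\PP_{Y_0})\le2K_L\mu^2\le\frac13\log M$. Fano's inequality gives
$\err\ge1-\frac13-\frac16=\frac12$. \qed

\subsection{Proof of Theorem~\ref{thm:hardbi}}

A block now consists of $K_L$ rows and $K_R$ columns, and $N_1\le N\le2n$. Take
$\kappa=K_L\wedge K_R$ and $\tau=\mu/2$. The sub-Gaussian Chernoff bound
gives~\eqref{eq:tails} with $\alpha=\beta=\mu^2/8$. Besides~\eqref{eq:tails} and
Lemma~\ref{lem:piece}, the derivation of~\eqref{eq:master} used only that all
blocks have the same number of nodes, at least two, and the same number of
pairs. So it remains to prove Lemma~\ref{lem:piece} for these blocks.

Let the $j$-th piece contain $x_jK_L$ rows and $y_jK_R$ columns, and put
$z_j=(x_j+y_j)/2$, so that $\sum_jz_j=1$. Number the pieces so that $z_1$ is
largest, and let $T$ be the first piece. The fraction of pairs lying within a
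piece is $\sum_jx_jy_j\le\sum_jz_j^2\le z_1$. The number of pairs joining
different pieces is thus at least
\[
K_LK_R(1-z_1)=\tfrac12K_R\cdot(1-x_1)K_L+\tfrac12K_L\cdot(1-y_1)K_R
\ge\tfrac12\kappa|B\setminus T| .
\]
Hence~\eqref{eq:master} holds, and its right side is at most
$(4n+8n^2)e^{-\kappa\mu^2/16}\le12n^2e^{-\kappa\mu^2/16}$. \qed

\appendix

\section{Standard Inequalities}\label{app:standard}

\paragraph*{Fano~\cite[Chapter~2]{Tsy}.}
Let $P_1,\dots,P_M$ and $Q$ be probability laws with $M\ge2$ and
$D(P_j\|Q)\le I$ for all $j$. Every estimator of the index $j$ errs, under some
$P_j$, with probability at least $1-(I+\log2)/\log M$.

\paragraph*{Chernoff~\cite[Chapter~2]{BLM}.}
Let $\bar X$ be the average of $m$ independent variables. If they are Bernoulli
with mean $u$, then $e^{-mD(t\|u)}$ bounds $\PP[\bar X\ge t]$ for $t\ge u$, and
bounds $\PP[\bar X\le t]$ for $t\le u$. If instead each satisfies
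$\EE e^{\lambda X}\le e^{\lambda^2/2}$ for all $\lambda$, then
$\PP[\pm\bar X\ge t]\le e^{-mt^2/2}$ for $t\ge0$.

\medskip
The remaining bounds are used only in Appendix~\ref{app:easy}. From here on, $C$
denotes a universal constant, $J$ is the all-ones matrix, $\|\cdot\|$ and
$\|\cdot\|_*$ are the spectral and trace norms, and $\|\cdot\|_1$ and
$\|\cdot\|_\infty$ are entrywise norms.

\paragraph*{Bernstein~\cite[Chapter~2]{BLM}.}
A sum of independent centered variables in $[-1,1]$ with total variance
$\sigma^2$ exceeds $\sqrt{2\sigma^2t}+2t/3$ with probability at most $e^{-t}$.

\paragraph*{Spectral norms.}
Let $X$ be a symmetric $n\times n$ matrix whose entries on and above the
diagonal are independent, centered and in $[-1,1]$, and let
$\sigma^2=\max_i\sum_j\EE X_{ij}^2$. Then
$\PP[\|X\|>C(\sigma+t)]\le ne^{-t^2}$ for
$t\ge0$~\cite[Corollary~3.12 and Remark~3.13]{BvH}. The noise matrix of
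Section~\ref{sec:sl} satisfies
$\PP[\|\Delta\|>C(\sqrt n+t)]\le2e^{-t^2}$~\cite[Theorem~4.4.5]{Ver}.

\section{Supplement: The Easy Regime}\label{app:easy}

Nothing above depends on this appendix, which proves Theorems~2.5, 2.7, 3.3
and~3.4 of~\cite{CX}. Identify $Y^*$ with the $0/1$ matrix whose $(i,j)$ entry
is $1$ when $i$ and $j$ share a cluster, diagonal included. For graphs, $A$ is
the adjacency matrix and $k=K$. For submatrices, $k=\sqrt{K_LK_R}$. The
convexified MLE solves
\begin{equation}\label{eq:cvx}
\max_Y\ \ip AY\quad\text{subject to}\quad
\|Y\|_*\le rk,\quad \ip JY=rk^2,\quad 0\le Y_{ij}\le1 .
\end{equation}

\begin{theorem}[Easy]
There is a universal constant $c_1$ such that $Y^*$ is the unique solution
of~\eqref{eq:cvx} with probability at least $1-n^{-10}$ if, in the respective
model,
\[
K^2(p-q)^2\ge c_1\big[p(1-q)K\log n+q(1-q)n\big]\qquad\text{or}\qquad
\mu^2\ge c_1\Big(\frac{\log n}{K_L\wedge K_R}+\frac n{K_LK_R}\Big).
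\]
\end{theorem}

The proof is that of~\cite{CX}, condensed and with the spectral bound taken
from~\cite{BvH}. We claim no new idea in it.

\begin{proof}
Assume $n\ge2$. Put $\nu=p-q$ and $W=A-qJ-\nu Y^*$ for graphs, and $\nu=\mu$ and
$W=\Delta$ for submatrices. Write $Y^*=kUV^\top$, where the columns of $U$ and
$V$ are the normalized indicators of the clusters, and let
$G^\perp=(I-UU^\top)G(I-VV^\top)$ for any matrix $G$. For a feasible $Y\ne Y^*$,
let $Z=Y-Y^*$. The linear constraints give $d:=-\ip{Y^*}Z=\|Z\|_1/2>0$. If
$\|G\|\le1$, then $\|UV^\top+G^\perp\|\le1$, so
\[
rk\ge\ip{UV^\top+G^\perp}{Y}=rk-d/k+\ip{G^\perp}Z .
\]
Thus $\ip{W^\perp}Z\le\|W\|d/k$. Also $\|W-W^\perp\|_\infty\le3\eta$, where
$\eta=\|UU^\top W\|_\infty\vee\|WVV^\top\|_\infty$. Therefore
\[
\ip AZ=-\nu d+\ip WZ\le-d\,\big(\nu-\|W\|/k-6\eta\big),
\]
and it suffices to show that $\|W\|/k$ and $\eta$ are at most $\nu/8$.

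Each nonzero entry defining $\eta$ is an average of $W$ over one cluster within
one row or column. For submatrices, Appendix~\ref{app:standard} and a union
bound give $\|W\|\le C\sqrt n$ and $\eta\le C\sqrt{\log n/(K_L\wedge K_R)}$ with
the required probability. For graphs, $v=p(1-q)$ bounds $\nu$ and every
variance, so the hypothesis implies $K\nu\ge c_1\log n$. Moreover $W$ differs
from $A-\EE A$ by a diagonal matrix with entries in $[-1,0]$.
Appendix~\ref{app:standard} now gives, with the required probability,
\[
\|W\|\le C\big(\sqrt{vK+q(1-q)n}+\sqrt{\log n}\big),\qquad
K\eta\le C\big(\sqrt{vK\log n}+\log n\big).
\]
In both models these bounds suffice when $c_1$ is large.
\end{proof}

\begin{theorem}[Easy, Converse]
For each $\epsilon_0\in(0,1)$ there are $c_1,c_2>0$ with the following property.
Suppose that $c_1\log n\le K\le n/2$ and that either
\begin{itemize}
\item[(i)] in planted clustering, $p\le1-\epsilon_0$, $qn\ge c_1\log n$ and
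$K^2(p-q)^2\le c_2(Kp+qn)$; or
\item[(ii)] in submatrix localization with standard Gaussian noise,
$n_L=n_R=n$, $K_L=K_R=K$, $\mu\le1-\epsilon_0$ and $K^2\mu^2\le c_2n$.
\end{itemize}
Then, with probability at least $1-n^{-10}$, $Y^*$ does not
solve~\eqref{eq:cvx}, and hence no solution has the support of $Y^*$.
\end{theorem}

Chen and Xu rule out dual certificates, separately in each model. We exhibit a
better feasible point, a method that Hajek, Wu and Xu~\cite{HWXone} used for
semidefinite relaxations.

\begin{proof}
In case (i) put $\sigma^2=qn$. In case (ii) put $\sigma^2=n$, $p=\mu$ and $q=0$.
Take $c_2\le1$ and $c_1\ge2$. Then $\sigma^2\ge c_1\log n\ge1$ and
$K(p-q)\le3\sqrt{c_2}\,\sigma$. In case (i) the latter holds because $x=K(p-q)$
satisfies $x^2\le c_2(x+2\sigma^2)$.

Let $H$ be the indicator matrix of the positions with $Y^*_{ij}=0$ and
$A_{ij}\ge1$, and let $h=\|H\|_1$. At least $n(n-K)\ge n^2/2$ positions are each
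marked with probability $q$ in case (i), and with probability above $0.15$ in
case (ii). So $\EE h\ge0.075\,n\sigma^2$. For large $c_1$, the Chernoff bounds
show that with probability at least $1-n^{-10}$,
\[
h\ge\frac{n\sigma^2}{16},\qquad \frac{\ip A{Y^*}}{rK^2}\le p+\xi,\qquad
\frac{\ip AJ}{n^2}\ge q-\xi,\qquad\text{where }\xi=\frac{C\sqrt{\log n}}K .
\]
Set $\theta=1\wedge\frac{\sigma}{8K}$ and
$X=rK^2\big(\theta H/h+(1-\theta)J/n^2\big)$. Since $\|H\|_*\le\sqrt{nh}$, we
have $\|X\|_*\le rK^2(4\theta/\sigma+1/n)\le rK$. The entries of $X$ are
nonnegative, sum to $rK^2$, and are at most $1$ on the support of $Y^*$. Hence
$(1-t)Y^*+tX$ is feasible for small $t>0$. Finally,
\[
\frac{\ip A{X-Y^*}}{rK^2}\ge\theta(1-q)-(p-q)-2\xi .
\]
The right side is at least $\epsilon_0-2\xi$ if $\theta=1$, and at least
$(\epsilon_0/8-3\sqrt{c_2})\sigma/K-2\xi$ otherwise. Both are positive when
$c_2$ is small and $c_1$ is large, so $Y^*$ is not optimal. By the linear
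constraints, $Y^*$ is the only feasible matrix with its support.
\end{proof}

\end{document}
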